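\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dt}{\,\mathrm{d}t}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Least squares with heavy-tailed errors]{Least squares with heavy-tailed errors:\\ a short proof of the Han--Wellner rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Han and Wellner proved that least squares over a bounded class with uniform or bracketing entropy exponent $\alpha\in(0,2)$ converges in $L_2$ at the rate
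\[
n^{-\frac{1}{2+\alpha}}\vee n^{-\frac12+\frac1{2p}},
\]
provided the errors are independent of the covariates and have a finite $L_{p,1}$ norm. We prove this from first principles in under three pages. The proof needs no local maximal inequality, adaptive truncation, contraction principle, peeling, or concentration inequality for suprema.

It rests on two observations. A quadratic penalty splits over the level sets of the errors exactly as the multiplier process does. And a chain of decreasing upper brackets has nonpositive links, whose upper tails are sub-Gaussian without truncation.

We obtain the rate in expectation in every case of the theorem, including $p<2$ and dependent errors, for which Han and Wellner stated it in probability. Two finite classes show that the rate is sharp up to a constant.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and problems}
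Suppose that we observe $(X_i,Y_i)$, $1\le i\le n$, where
\begin{equation}\label{eq:model}
Y_i=f_0(X_i)+\xi_i .
\end{equation}
The covariates $X_i$ are i.i.d.\ with law $P$, the error vector $\xi=(\xi_1,\dots,\xi_n)$ is independent of them, and $f_0$ belongs to a known class $\cF$. A least squares estimator (LSE) is any measurable choice of
\[
\hat f_n\in\operatorname*{argmin}_{f\in\cF}\ \sum_{i=1}^n\big(Y_i-f(X_i)\big)^2 .
\]
We say that a class $\cH$ satisfies condition (F), with constants $\alpha\in(0,2)$ and $K>0$, if its members take values in $[-1,1]$ and one of the following holds:
\begin{enumerate}
\item[(F1)] $\log\cN(\eps,\cH,L_2(Q))\le K\eps^{-\alpha}$ for all $\eps\in(0,1]$ and all finitely supported probability measures $Q$;
\item[(F2)] $\log\cN_{[\,]}(\eps,\cH,L_2(P))\le K\eps^{-\alpha}$ for all $\eps\in(0,1]$.
\end{enumerate}
If $\cF-f_0$ satisfies (F) and the errors have light tails, the LSE converges at the classical rate $n^{-1/(2+\alpha)}$ \cite{BM,vdG}. The main theorem of Han and Wellner \cite[Theorem 3]{HW} assumes only a finite $L_{p,1}$ norm, and gives $\|\hat f_n-f_0\|_{L_2(P)}=\mathcal O_{\mathbf P}(\delta_n)$ with
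\begin{equation}\label{eq:rate}
\delta_n\equiv n^{-\frac{1}{2+\alpha}}\vee n^{-\frac12+\frac1{2p}} .
\end{equation}
Their proof combines four ingredients:
\begin{enumerate}
\item[(i)] a multiplier inequality, applied to a nested family of $L_2(P)$-balls, one for each sample size $k\le n$;
\item[(ii)] two local maximal inequalities, namely \cite{vdVW11} under (F1) and \cite[Lemma 3.4.2]{vdVW} under (F2), the second of which rests on adaptive truncation \cite{Oss,Pol};
\item[(iii)] the contraction principle and the peeling theorem \cite[Theorem 3.2.5]{vdVW};
\item[(iv)] for the bound in expectation, a second peeling argument and the Talagrand-type moment inequality of \cite{GLZ}.
\end{enumerate}
Later work lets the errors depend on the covariates, but does not recover \eqref{eq:rate} under (F). Under (F2) alone, Kuchibhotla and Patra \cite[Corollary 3.1]{KP} obtain a slower rate by peeling and truncation. The least squares bound of Ding, Li and Xue \cite[Theorem 5.3]{DLX} assumes entropy in the supremum norm. We know of no proof of the full theorem simpler than the original one.

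\begin{question}
Can \eqref{eq:rate} be derived directly from the entropy condition, without the tools in \textup{(ii)--(iv)}?
\end{question}

To explain why it can, put $\hat g=\hat f_n-f_0$. Comparing the residuals of $\hat f_n$ and $f_0$ gives the usual basic inequality
\begin{equation}\label{eq:basic}
\frac12\sum_{i=1}^n\hat g(X_i)^2\le\sum_{i=1}^n\xi_i\hat g(X_i).
\end{equation}
The left side is comparable to $nP\hat g^2$, so we can afford to subtract a small multiple of $nPg^2$ from the process on the right. Such an \emph{offset} takes the place of localization. We write it as $\lambda\sum_i|\xi_i|\,Pg^2$, with $\lambda$ chosen after conditioning on $\xi$. Both the process and the offset are then integrals over the level sets $\{i:|\xi_i|>t\}$, and on each level set the errors are replaced by signs.

What remains is one inequality for bounded summands, and we prove it by one chaining argument. Under (F2) we approximate each function from above by a decreasing sequence. Each link $v$ is then nonpositive, so $e^{tv}\le1+tv+t^2v^2$ for \emph{every} $t>0$. Only upper tails matter, and thus no link has to be truncated.

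Section \ref{sec:offset} states the resulting multiplier inequality and describes its sources. Section \ref{sec:lse} states the upper and lower bounds for the LSE. Section \ref{sec:proofs} contains the entire proof of the upper bound. Section \ref{sec:rest}, which that proof does not use, treats the lower bound and the multiplier inequality of \cite{HW}.

\subsection{Notation}
As in \cite{HW}, function classes are countable and consist of measurable functions. We write $Ph=\int h\,\mathrm dP$, and $\cN$, $\cN_{[\,]}$ for covering and bracketing numbers. An $\eps$-bracket is a set $[l,u]=\{h:l\le h\le u\}$ with $P(u-l)^2\le\eps^2$. For $a\in\R^n$ and $I\subset[n]\equiv\{1,\dots,n\}$, let
\[
N_t(a)\equiv\#\{i:|a_i|>t\},\qquad S_I(h)\equiv\sum_{i\in I}\big(h(X_i)-Ph\big).
\]
We also set
\[
\theta\equiv\frac{\alpha}{2+\alpha},\qquad \|\xi_1\|_{p,1}\equiv\int_0^\infty\Prob(|\xi_1|>t)^{1/p}\dt .
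\]
The $\sigma_i$ are i.i.d.\ uniform signs, independent of everything else. The letter $C$ denotes constants that depend only on $\alpha$ and $K$.

\section{The offset multiplier inequality}\label{sec:offset}

\subsection{Upper bound}
The weights in the following inequality are deterministic, so no moment condition appears.

\begin{theorem}\label{thm:offset}
Let $\cH$ satisfy \textup{(F)}. For all $a\in\R^n$ and $\lambda\in(0,1]$,
\[
\E\sup_{h\in\cH}\ \sum_{i=1}^n\Big[a_i\big(h(X_i)-Ph\big)-\lambda|a_i|\,Ph^2\Big]\le\frac C\lambda\int_0^\infty N_t(a)^\theta\dt .
\]
\end{theorem}

\subsection{Comparison with earlier inequalities}
Splitting multipliers along their level sets, or equivalently summing by parts over their order statistics, is the classical method for multiplier inequalities; see \cite{GZ,LT} and \cite[Section 2.9]{vdVW}. That this method yields \eqref{eq:rate}, once each subsample is treated at its own scale, is the insight of \cite{HW}. We keep this idea. Splitting the offset along with the process is what lets us dispense with nested balls and peeling.

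Localization by an offset is also known. Shifted empirical processes appear in \cite{Weg,LM}, and offset Rademacher processes in \cite{LRS}. Our Lemma \ref{lem:chain} is a one-sided form of the chaining in \cite[Lemmas 5 and 6]{LRS}. Our symmetrization under (F1) adapts \cite[Theorem 3]{LRS} and \cite[Lemma 5]{ZH}. The risk bounds of \cite{LRS} assume either bounded noise, or fourth moments and a lower isometry condition, so they do not cover the present setting.

Nested brackets are standard, and are normally used together with truncation \cite{Oss,SW,Pol}. The one-sided sub-Gaussian bound for sums of variables of one sign is standard too; see \cite{Mau}. We have not seen these two facts combined to remove the truncation, although so simple a remark may have been made before.

\section{Nonparametric regression: least squares estimation}\label{sec:lse}

\subsection{Upper bound for the risk of the LSE}

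\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}, let $\cF-f_0$ satisfy \textup{(F)}. Let the errors have a common marginal law with $L\equiv\|\xi_1\|_{p,1}<\infty$ for some $p\ge1$. Assume one of the following:
\begin{enumerate}
\item[(A1)] $P(f-f_0)=0$ for all $f\in\cF$, the joint law of the errors being arbitrary;
\item[(A2)] the errors are independent and have mean zero.
\end{enumerate}
Then for every $n\ge1$,
\[
\E\|\hat f_n-f_0\|_{L_2(P)}\le C(1+L)\Big(n^{-\frac{1}{2+\alpha}}\vee n^{-\frac12+\frac1{2p}}\Big).
\]
\end{theorem}

A $P$-centered class satisfies (A1). Hence Theorem \ref{thm:main} and Markov's inequality give both assertions of \cite[Theorem 3]{HW}: the rate in probability for $p\ge1$, and the rate in expectation for i.i.d.\ errors with $p\ge2$.

\subsection{Lower bound for the risk of the LSE}

\begin{theorem}\label{thm:lower}
Let $P$ be atomless, $\alpha\in(0,2)$, $p\ge1$ and $n\ge1$. There are a finite class $\cF$ containing $f_0=0$ and satisfying both \textup{(F1)} and \textup{(F2)} with $K=16+2/\alpha$, and i.i.d.\ symmetric errors with $\|\xi_1\|_{p,1}=2$, such that every LSE obeys
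\[
\E\|\hat f_n-f_0\|_{L_2(P)}\ge\delta_n/16 .
\]
\end{theorem}

The class and the error law depend on $n$, as they do in \cite[Theorem 4]{HW}. That result loses a factor $(\log n)^2$, concerns some choice of LSE, and requires $p$ to grow with $n$. Of our two classes, one is the usual hypercube. The other follows \cite{HW} in using indicators of small sets.

\section{Proofs for the main results}\label{sec:proofs}

\subsection{Preliminaries}
Clipping to $[-1,1]$ does not increase distances, so we take all centers of covers and ends of brackets to have values in $[-1,1]$.

If $\varphi:[-1,1]\to[-1,1]$ is $1$-Lipschitz, then $\varphi\circ\cH$ inherits (F1) or (F2) from $\cH$, with the same constants. For covers, apply $\varphi$ to the centers. For brackets, replace $[l,u]$ by the bracket whose ends at $x$ are the minimum and maximum of $\varphi$ on $[l(x),u(x)]$.

Fix an integer $k\ge1$ and put $\eps_j=2^{-j}k^{-1/(2+\alpha)}$ for $j\ge0$, so that
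\[
k\eps_j^2=4^{-j}k^\theta,\qquad\eps_j^{-\alpha}=2^{j\alpha}k^\theta .
\]

\begin{lemma}\label{lem:chain}
Let $Q$ be a probability measure, and let $Z(v)$ be integrable random variables depending linearly on the bounded measurable function $v$. Suppose that each member $h$ of a class $\cH$ of bounded functions has nonrandom bounded approximants $h_0,h_1,\dots$ such that:
\begin{enumerate}
\item[(a)] $Q(h-h_j)^2\le\eps_j^2$ and $Z(h-h_j)\le k\eps_j$;
\item[(b)] as $h$ varies, $(h_0,\dots,h_j)$ takes at most $\exp\{K(j+1)\eps_j^{-\alpha}\}$ values;
\item[(c)] $\E e^{Z(v)}\le e^{kQv^2}$ for $v=th_0$ with $0<t\le1$, and for $v=t(h_j-h_{j-1})$ with $t>0$, $j\ge1$.
\end{enumerate}
Then $\E\sup_{h\in\cH}\{Z(h)-\lambda kQh^2\}\le Ck^\theta/\lambda$ for all $\lambda\in(0,1]$.
\end{lemma}

\begin{proof}
Let $V$ be a finite set such that the inequality in (c) holds for $tv$ whenever $v\in V$. By Jensen's inequality,
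\begin{equation}\label{eq:finite}
\E\max_{v\in V}\{Z(v)-tkQv^2\}\le\frac1t\log\sum_{v\in V}\E e^{Z(tv)-kQ(tv)^2}\le\frac{\log|V|}{t}.
\end{equation}
Since $Qh^2\ge\frac12Qh_0^2-\eps_0^2$, the choice $t=\lambda/2$ gives
\[
\E\sup_h\{Z(h_0)-\lambda kQh^2\}\le(2K/\lambda+\lambda)\,k^\theta .
\]
Since $Q(h_j-h_{j-1})^2\le9\eps_j^2$, the choice $t=2^{j(1+\alpha/2)}$ gives
\begin{align*}
\E\sup_hZ(h_j-h_{j-1})&\le9tk\eps_j^2+K(j+1)\eps_j^{-\alpha}/t\\
&=\big(9+K(j+1)\big)\,2^{-j(1-\alpha/2)}\,k^\theta .
\end{align*}
These bounds are summable in $j$ because $\alpha<2$. Now write $h=h_0+\sum_{j=1}^J(h_j-h_{j-1})+(h-h_J)$, use $Z(h-h_J)\le k\eps_J$, and let $J\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:offset}}
We begin with unit weights.

\begin{proposition}\label{prop:unit}
If $\cH$ satisfies \textup{(F)}, then for all $k\ge1$ and $\lambda\in(0,1]$,
\begin{equation}\label{eq:unit}
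\E\sup_{h\in\cH}\big\{S_{[k]}(h)-\lambda kPh^2\big\}\le Ck^\theta/\lambda .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Bracketing entropy.} Take $Z=S_{[k]}$ and $Q=P$. For each $j$, fix a minimal cover of $\cH$ by $\eps_j$-brackets, and let $u_j(h)$ be the upper end of one that contains $h$. Set
\[
h_j=\min\{u_0(h),\dots,u_j(h)\}.
\]
Then (b) holds by (F2). From $h\le h_j\le u_j(h)$ we get $P(h-h_j)^2\le\eps_j^2$ and $Z(h-h_j)\le kP(h_j-h)\le k\eps_j$, which is (a). Because $h_j\le h_{j-1}$ and $h_0\le 1$, every function $v$ in (c) satisfies $v\le1$. As $e^y\le1+y+y^2$ for all $y\le1$,
\[
\E e^{Z(v)}\le\big[e^{-Pv}(1+Pv+Pv^2)\big]^k\le e^{kPv^2}.
\]
So (c) holds, and Lemma \ref{lem:chain} gives \eqref{eq:unit}.

\emph{Uniform entropy.} The map $\varphi(y)=y/2+\lambda y^2/4$ is $1$-Lipschitz on $[-1,1]$, and $|\varphi(y)|\le|y|$ there. For $y,z\in[-1,1]$,
\begin{align*}
y-z-\lambda z^2&=2\big(\varphi(y)-\varphi(z)\big)-\tfrac\lambda2(y^2+z^2)\\
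&\le2\big[\varphi(y)-\varphi(z)-\tfrac\lambda4\big(\varphi(y)^2+\varphi(z)^2\big)\big].
\end{align*}
Let $(X_i')$ be an independent copy of $(X_i)$, and let $w$ range over $\varphi\circ\cH$. By Jensen's inequality, the left side of \eqref{eq:unit} is at most
\begin{align*}
&\E\sup_h\sum_{i=1}^k\big[h(X_i)-h(X_i')-\lambda h(X_i')^2\big]\\
&\qquad\le2\,\E\sup_w\sum_{i=1}^k\Big[\sigma_i\big(w(X_i)-w(X_i')\big)-\tfrac\lambda4\big(w(X_i)^2+w(X_i')^2\big)\Big]\\
&\qquad\le4\,\E\sup_w\sum_{i=1}^k\Big[\sigma_iw(X_i)-\tfrac\lambda4w(X_i)^2\Big].
\end{align*}
The signs may be inserted because exchanging $X_i$ with $X_i'$ preserves both the joint law and the quadratic term.

Now fix $X_1,\dots,X_k$. Let $Q$ be their empirical measure, let $Z(v)=\sum_{i\le k}\sigma_iv(X_i)$, and let $w_j$ be a center nearest to $w$ in a minimal $\eps_j$-cover of $\varphi\circ\cH$ in $L_2(Q)$. Then (a) follows from the Cauchy--Schwarz inequality, (b) from (F1), and (c) from $\cosh y\le e^{y^2}$. Lemma \ref{lem:chain}, with $\lambda/4$ in place of $\lambda$, gives \eqref{eq:unit}.
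\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:offset}]
Let $I_t^\pm=\{i:\pm a_i>t\}$. The sum in the theorem equals
\[
\int_0^\infty\Big[S_{I_t^+}(h)-\lambda|I_t^+|Ph^2\Big]\dt+\int_0^\infty\Big[S_{I_t^-}(-h)-\lambda|I_t^-|Ph^2\Big]\dt .
\]
Move the supremum and the expectation inside the integrals. Then apply Proposition \ref{prop:unit} to $\cH$ and to $-\cH$, with $k=|I_t^\pm|\le N_t(a)$. Empty level sets contribute zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Put $s=\theta\vee(1/p)\le1$, so that $\delta_n=n^{(s-1)/2}$. Write $N_t=N_t(\xi)$. This is an integer, so $N_t^r$ is nondecreasing in $r>0$. For $1/p\le r\le1$, Jensen's inequality gives
\begin{equation}\label{eq:moment}
\E\int_0^\infty N_t^r\dt\le\int_0^\infty\big(n\Prob(|\xi_1|>t)\big)^r\dt\le Ln^r .
\end{equation}

Let $\cG=\cF-f_0$, $A=1+n^{-1}\sum_i|\xi_i|$ and $\lambda=1/(4A)$. Define
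\begin{align*}
D={}&\sup_{g\in\cG}\ \sum_{i=1}^n\Big[\xi_i\big(g(X_i)-Pg\big)-\lambda|\xi_i|Pg^2\Big]\\
&+\sup_{g\in\cG}\big\{S_{[n]}(-g^2/2)-\lambda nPg^2\big\}.
\end{align*}
Since $0\in\cG$, we have $D\ge0$. The two offsets add up to $\frac n4Pg^2$. With $\bar\xi=n^{-1}\sum_i\xi_i$, the basic inequality \eqref{eq:basic} therefore yields
\begin{align*}
\frac n2P\hat g^2&\le\sum_{i=1}^n\xi_i\big(\hat g(X_i)-P\hat g\big)+S_{[n]}(-\hat g^2/2)+n\bar\xi\,P\hat g\\
&\le D+\frac n4P\hat g^2+n\bar\xi\,P\hat g .
\end{align*}
Let $B=0$ under (A1) and $B=|\bar\xi|$ otherwise. Then $x=\|\hat g\|_{L_2(P)}$ satisfies $x^2\le4D/n+4Bx$, whence
\begin{equation}\label{eq:pointwise}
\|\hat g\|_{L_2(P)}\le2\sqrt{D/n}+4B .
\end{equation}

Conditionally on $\xi$, the number $\lambda$ is fixed and the $X_i$ are still i.i.d.\ with law $P$. Theorem \ref{thm:offset} bounds the first supremum in $D$. Proposition \ref{prop:unit} bounds the second, because $\{-g^2/2:g\in\cG\}$ satisfies (F) and $P(g^2/2)^2\le Pg^2$. Thus
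\begin{equation}\label{eq:conditional}
\E[D\mid\xi]\le CA\Big(n^\theta+\int_0^\infty N_t^\theta\dt\Big).
\end{equation}
Using \eqref{eq:moment} with $r=s$ and with $r=1$, we get $\E[D/A]\le C(1+L)n^s$ and $\E A\le1+L$. By the Cauchy--Schwarz inequality,
\[
\E\sqrt{D/n}\le\big(n^{-1}\,\E A\cdot\E[D/A]\big)^{1/2}\le C(1+L)\delta_n .
\]
This settles case (A1). Under (A2), symmetrization and \eqref{eq:moment} with $r=(1+s)/2$ give
\begin{align*}
n\,\E|\bar\xi|\le2\,\E\Big|\sum_{i=1}^n\sigma_i|\xi_i|\Big|&\le2\,\E\int_0^\infty\Big|\sum_{i:|\xi_i|>t}\sigma_i\Big|\dt\\
&\le2\,\E\int_0^\infty N_t^{1/2}\dt\le2Ln^{(1+s)/2}.
\end{align*}
Hence $\E B\le2L\delta_n$, and \eqref{eq:pointwise} completes the proof.
\end{proof}

\begin{remark}
In \cite{HW} the uniform entropy is normalized by an envelope $F$, which is taken to be $1$ in the proofs. Any measurable envelope with $PF^2<\infty$ is allowed here, with $C$ also depending on $PF^2$. Indeed, the last step in the proof of Proposition \ref{prop:unit} then has $K(QF^2)^{\alpha/2}$ in place of $K$. The bound proved in Lemma \ref{lem:chain} is affine in $K$, and $\E(QF^2)^{\alpha/2}\le(PF^2)^{\alpha/2}$.
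\end{remark}

\section{Remaining proofs}\label{sec:rest}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We give one construction for each term of \eqref{eq:rate}. In each, $J_1,\dots,J_m$ is a partition into cells of probability $1/m$, and all nonzero members of $\cF$ have the same $L_2(P)$ norm. Every LSE has this norm on the event that
\begin{equation}\label{eq:beats}
2\sum_i\xi_if(X_i)>\sum_if(X_i)^2\quad\text{for some }f\in\cF,
\end{equation}
since $0$ is then not a minimizer.

\emph{The entropy term.} Let $\delta=n^{-1/(2+\alpha)}$, $m=\lceil n\delta^2\rceil\le n$ and $\xi_i=2\sigma_i$. Let $\cF$ consist of $0$ and the functions $\delta\sum_j\tau_j\ind_{J_j}$ with $\tau\in\{\pm1\}^m$. If $\eps\ge2\delta$, one ball or bracket covers $\cF$. Otherwise $\log|\cF|\le2m\le4\delta^{-\alpha}\le16\eps^{-\alpha}$. So (F1) and (F2) hold.

The sums $T_j=\sum_i\sigma_i\ind_{J_j}(X_i)$ satisfy $\E T_j^2=n/m$ and $\E T_j^4\le4(n/m)^2$. H\"older's inequality gives $\E|T_j|\ge\frac12\sqrt{n/m}$. Hence $T=\sum_j|T_j|$ has $\E T\ge\frac12\sqrt{nm}\ge n\delta/2$ and $\E T^2\le nm$. By the Paley--Zygmund inequality,
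\[
\Prob(T>n\delta/4)\ge\Prob(T>\E T/2)\ge\frac{(\E T)^2}{4\,\E T^2}\ge\frac1{16}.
\]
If $\tau_j$ is the sign of $T_j$, the inequality in \eqref{eq:beats} reads $4\delta T>n\delta^2$. The risk is therefore at least $\delta/16$.

\emph{The noise term.} Let $m=\lceil n^{1-1/p}\rceil$ and $\cF=\{0,\ind_{J_1},\dots,\ind_{J_m}\}$. Under any $Q$, at most $\eps^{-2}$ cells have mass above $\eps^2$, so $1+\eps^{-2}$ balls cover $\cF$. If $m\eps^2<1$, then $|\cF|\le1+\eps^{-2}$. If $m\eps^2\ge1$, group the cells into at most $1+2\eps^{-2}$ unions $U$ of at most $\lfloor m\eps^2\rfloor$ cells each, and use the brackets $[0,\ind_U]$. Since $\log(3\eps^{-2})\le(2+2/\alpha)\eps^{-\alpha}$, both (F1) and (F2) hold.

Let $\xi_i$ take each of the values $\pm2n^{1/p}$ with probability $1/(2n)$, and be zero otherwise. With probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$, exactly one error $\xi_i$ is nonzero and it is positive. Given such errors, the number $M$ of covariates in the cell of $X_i$ has mean $1+(n-1)/m\le2n^{1/p}$. So $M<4n^{1/p}$ with conditional probability at least $1/2$, and then the indicator of that cell satisfies \eqref{eq:beats}. The risk is at least
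\[
\frac{1}{4e\sqrt m}\ge\frac{n^{-\frac12+\frac1{2p}}}{4\sqrt2\,e}\ge\frac1{16}\,n^{-\frac12+\frac1{2p}}.\qedhere
\]
\end{proof}

\subsection{The multiplier inequality of Han and Wellner}
We have not used \cite[Theorem 1]{HW}. For completeness, here is its proof, which is the argument of \cite{HW} written with level sets.

Write $\|\cdot\|$ for the supremum of absolute values over a class $\cF$. Let $\xi$ be independent of $(X_i)$. Assume either that the $X_i$ are i.i.d.\ and $\cF$ is $P$-centered, or that the $X_i$ are exchangeable and the $\xi_i$ are independent and centered. Suppose that $\E\|\sum_{i\le k}\sigma_if(X_i)\|\le\psi(k)$ for $0\le k\le n$, where $\psi$ is concave on $[0,\infty)$. Symmetrize conditionally on $\xi$ in the first case, and on $(X_i)$ in the second. This gives
\begin{align*}
\E\Big\|\sum_{i=1}^n\xi_if(X_i)\Big\|&\le2\,\E\Big\|\sum_{i=1}^n\sigma_i|\xi_i|f(X_i)\Big\|\le2\,\E\int_0^\infty\Big\|\sum_{i:|\xi_i|>t}\sigma_if(X_i)\Big\|\dt\\
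&\le2\,\E\int_0^\infty\psi\big(N_t(\xi)\big)\dt\le2\int_0^\infty\psi\Big(\sum_{i=1}^n\Prob(|\xi_i|>t)\Big)\dt,
\end{align*}
where the last two steps use exchangeability and Jensen's inequality. The version for classes $\cF_k\supset\cF_n$ follows by taking $\cF=\cF_n$.

\begin{thebibliography}{99}

\bibitem{BM} L. Birg\'e and P. Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields}, 97:113--150, 1993.

\bibitem{DLX} Y. Ding, R. Li and L. Xue. New empirical process tools and their applications to robust deep ReLU networks and phase transitions for nonparametric regression. arXiv:2511.15841.

\bibitem{GLZ} E. Gin\'e, R. Lata{\l}a and J. Zinn. Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, pages 13--38. Birkh\"auser, 2000.

\bibitem{GZ} E. Gin\'e and J. Zinn. Some limit theorems for empirical processes. \emph{Ann. Probab.}, 12:929--989, 1984.

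\bibitem{HW} Q. Han and J. A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.}, 47:2286--2319, 2019. Theorem numbers refer to arXiv:1706.02410.

\bibitem{KP} A. K. Kuchibhotla and R. K. Patra. On least squares estimation under heteroscedastic and heavy-tailed errors. \emph{Ann. Statist.}, 50:277--302, 2022. arXiv:1909.02088.

\bibitem{LM} G. Lecu\'e and C. Mitchell. Oracle inequalities for cross-validation type procedures. \emph{Electron. J. Stat.}, 6:1803--1837, 2012.

\bibitem{LT} M. Ledoux and M. Talagrand. Conditions d'int\'egrabilit\'e pour les multiplicateurs dans le TLC banachique. \emph{Ann. Probab.}, 14:916--921, 1986.

\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}, 2015. arXiv:1502.06134.

\bibitem{Mau} A. Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.}, 4(1), Article 15, 2003.

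\bibitem{Oss} M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.}, 15:897--919, 1987.

\bibitem{Pol} D. Pollard. Maximal inequalities via bracketing with adaptive truncation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 38:1039--1052, 2002.

\bibitem{SW} X. Shen and W. H. Wong. Convergence rate of sieve estimates. \emph{Ann. Statist.}, 22:580--615, 1994.

\bibitem{vdG} S. van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem{vdVW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{vdVW11} A. W. van der Vaart and J. A. Wellner. A local maximal inequality under uniform entropy. \emph{Electron. J. Stat.}, 5:192--203, 2011.

\bibitem{Weg} M. Wegkamp. Model selection in nonparametric regression. \emph{Ann. Statist.}, 31:252--273, 2003.

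\bibitem{ZH} N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922.

\end{thebibliography}

\end{document}
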